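\documentclass{amsart}
\usepackage{amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\ER}{\exists\RR}
\newcommand{\AR}{\forall\RR}
\newcommand{\AER}{\forall\exists\RR}
\newcommand{\EAR}{\exists\forall\RR}
\newcommand{\Closed}{\mathrm{Closed}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Deciding Closedness at Infinity]
{Deciding Closedness at Infinity Is $\forall\exists\mathbb{R}$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Homogenization turns the minimization of a rational function into a polynomial
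optimization problem with the same value when the constraints are closed at
infinity. Guo, Wang and Zhou showed that this condition is generic. We prove that
deciding it is complete for $\forall\exists\mathbb{R}$, the second level of the
real polynomial hierarchy. This holds for quadratic equations with no singular
real solution, for one quartic inequality, and for one quadratic together with
one cubic inequality. For one cubic inequality, and for any fixed number $m\ge5$
of quadratic inequalities, the problem is $\forall\mathbb{R}$-complete. We also
extend the genericity theorem to feasible sparse systems in which every
constraint contains the top power of each of its variables, and show that this
requirement is sharp.
\end{abstract}

\maketitle

\section{Introduction}\label{sec::intro}

Let $h_i,g_j\in\RR[x]=\RR[x_1,\ldots,x_n]$ be nonconstant polynomials, and let
\[
S=\{x\in\RR^n\mid h_1(x)=\cdots=h_{m_1}(x)=0,\ g_1(x)\ge0,\ldots,g_{m_2}(x)\ge0\}.
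\]
For $p,q\in\RR[x]$ with $q>0$ on $S$, one wants to compute
\begin{equation}\label{pro::rf}
r^*:=\inf_{x\in S}\ \frac{p(x)}{q(x)}.
\end{equation}
Suppose $D:=\max\{\deg p,\deg q\}\ge1$. Put $\tilde x=(x_0,x)$,
$\tilde p=x_0^Dp(x/x_0)$ and $\tilde q=x_0^Dq(x/x_0)$. Guo, Wang and Zhou
\cite{GWZ} replace (\ref{pro::rf}) by the polynomial problem
\begin{equation}\label{pro::homo}
s^*:=\inf\{\tilde p(\tilde x)\mid \tilde x\in\widetilde S,\ \tilde q(\tilde x)=1\},
\end{equation}
to which they apply the Jacobian SDP relaxation of Nie \cite{NieJac}. Here
\[
\widetilde S=\{\tilde x\in\RR^{n+1}\mid h_i^{hom}(\tilde x)=0,\
g_j^{hom}(\tilde x)\ge0\ \text{for all}\ i,j,\ x_0\ge0\}.
\]
Following \cite{NieDis,GWZ}, we call $S$ {\itshape closed at $\infty$} if every
nonzero point of $\widetilde S$ is a limit of points of $\widetilde S$ with
$x_0>0$. This is a property of the defining polynomials and not only of the set.
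It implies $r^*=s^*$ \cite[Theorem 2.3]{GWZ}. It holds whenever certain
resultants and discriminants do not vanish, and is therefore generic
\cite[Theorem 2.11]{GWZ}.

Closedness at $\infty$ has since become the usual hypothesis for homogenization
on unbounded sets. It is used in semi-infinite programming \cite{WG}, in
semidefinite representations of convex hulls \cite{GWZhi}, in Moment-SOS
hierarchies \cite{HKWY,HNY}, in certificates of nonnegativity \cite{KVZ} and in
safety verification \cite{Wu}. Genericity, however, says nothing about a given
system. For instance, the discriminant vanishes as soon as a nonlinear
constraint omits a variable. It is natural to ask whether the criterion of
\cite{GWZ} can be sharpened to an exact test of a similar kind.

In this paper we show that it cannot, unless the real polynomial hierarchy
collapses. Let $\Closed(m,d)$ be the problem of deciding whether a system of at
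most $m$ inequalities of degree at most $d$, with rational coefficients, is
closed at $\infty$. Our main result, Theorem \ref{thm::main}, is the following
table.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
 & $d=2$ & $d=3$ & fixed $d\ge4$\\ \hline
$m=1$ & in P & $\AR$-complete & $\AER$-complete\\
$m=2,3,4$ & in $\AR$ & $\AER$-complete & $\AER$-complete\\
fixed $m\ge5$ & $\AR$-complete & $\AER$-complete & $\AER$-complete\\
$m$ unbounded & $\AER$-complete & $\AER$-complete & $\AER$-complete
\end{tabular}
\end{center}

\noindent
For two, three or four quadratic inequalities we prove only the upper bound.
The problem is also $\AER$-complete for systems of quadratic equations whose
Jacobian has full row rank at every real solution. For comparison, deciding
whether $r^*\ge\gamma$ for a rational number $\gamma$ is in $\AR$. So the
hypothesis of the method lies one level above the problem that the method solves.

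We know of no earlier classification of the complexity of closedness at
$\infty$. The closest results concern other properties. Ahmadi and Zhang
\cite{AZ1} proved that attainment of the optimum, closedness, boundedness and
stable compactness are NP-hard to test. B\"urgisser and Cucker \cite{BC} proved
that ordinary closedness of a basic semialgebraic set is $\AR$-complete; see
also \cite[(A39)]{SCM}. Jungeblut, Kleist and Miltzow \cite{JKM} and Schaefer and
\v{S}tefankovi\v{c} \cite{SS} showed that bounding the Hausdorff distance of two
semialgebraic sets is $\AER$-complete. Our $\AER$-hardness proofs start from a
complete problem in \cite{SS}.

The source of the difficulty is that bounded variables disappear at infinity, so
that taking the closure performs a projection. For a small instance, fix
$\theta>0$ and consider
\[
r^*=\inf\ \frac{-a^2}{1+t^2}\quad\text{s.t.}\quad
a-tb=0,\ \ t^2-a^2\ge0,\ \ \theta^2-b^2\ge0 .
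\]
The leading forms allow every direction with $b=0$ and $|a|\le|t|$, and
$s^*=-1$. The feasible set reaches only those directions whose slope $a/t$ is an
admissible value of $b$, and $r^*=-\min\{\theta,1\}^2$. Thus the system is closed
at $\infty$ exactly when {\itshape every} slope in $[-1,1]$ is realized by
{\itshape some} value of the bounded variable.

We also determine how far the two positive results of \cite{GWZ} quoted above
extend. The equality $r^*=s^*$ holds for all objectives as in (\ref{pro::rf}) if
and only if $S$ is closed at $\infty$ up to sign, and this weaker property is
$\AER$-complete as well. Genericity persists for feasible sparse systems if each
constraint contains the top power of each of its variables, and no other support
has this property.

\vspace{5pt}
Section \ref{sec::homo} proves these two extensions. Section \ref{sec::decide}
establishes the table. Section \ref{sec::revisit} draws the consequences for
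rational functions and gives an example.

\vspace{8pt}
\paragraph{\bf Notation} We write $[n]=\{1,\ldots,n\}$, and $e_i$ is the $i$-th
unit vector. For $f\in\RR[x]$, $f^{hom}=x_0^{\deg f}f(x/x_0)$, and
$\hat f=f^{hom}(0,x)$ is the leading form of $f$. The Euclidean norm of a vector
and the Frobenius norm of a matrix are denoted by $\|\cdot\|$, and
$\langle A,X\rangle=\tr(A^TX)$. We write $X\succ0$ if $X$ is positive definite.
The infimum of the empty set is $+\infty$. Statements of \cite{GWZ} are numbered
as in its arXiv version.

\section{Closedness at Infinity and Homogenization}\label{sec::homo}

We compare the two closed cones
\[
\begin{aligned}
\widehat S&:=\{u\in\RR^n\mid \hat h_i(u)=0,\ \hat g_j(u)\ge0\ \text{for all}\ i,j\},\\
S^\infty&:=\{0\}\cup\{\lim\lambda_kx_k\mid x_k\in S,\ \lambda_k>0,\ \lambda_k\to0\}.
\end{aligned}
\]
Clearly $S^\infty\subseteq\widehat S$, and $S$ is closed at $\infty$ if and only
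if equality holds; this is the formulation used in \cite{KVZ}. We call the points
of $\widehat S\setminus S^\infty$ {\itshape spurious}. The definition gives the
following rule. If $K$ is compact, $S\subseteq\RR^k\times K$, and $\pi$ is the
projection to $\RR^k$, then
\begin{equation}\label{eq::proj}
S^\infty=\pi(S)^\infty\times\{0\}.
\end{equation}

\subsection{When homogenization preserves every infimum}

\begin{prop}\label{prop::exact}
The following are equivalent:
\begin{enumerate}[\upshape (a)]
\item $r^*=s^*$ for all $p,q$ with $q>0$ on $S$ and $D\ge1$;
\item $r^*=s^*$ for $q=1+\|x\|^2$ and all $p=-(u^Tx)^2$ with $\|u\|=1$;
\item $\widehat S\subseteq S^\infty\cup(-S^\infty)$.
\end{enumerate}
\end{prop}
\begin{proof}
Clearly (a) implies (b). Suppose (c) fails, and take a unit vector
$u\in\widehat S$ with $u,-u\notin S^\infty$. For the objective in (b), the point
$(0,u)$ gives $s^*\le-1$. On the other hand $p/q>-1$ everywhere. If
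$p(x_k)/q(x_k)\to-1$, then $\|x_k\|\to\infty$ and a subsequence of $x_k/\|x_k\|$
tends to $u$ or $-u$. This is impossible for $x_k\in S$. Hence $r^*>-1$ and (b)
fails.

Now assume (c). For $x\in S$, the point $q(x)^{-1/D}(1,x)$ is feasible for
(\ref{pro::homo}) and has value $p(x)/q(x)$. So $s^*\le r^*$, and every feasible
point with $x_0>0$ is of this form. Let $(0,u)$ be feasible. Then $u\ne0$, and by
(c) there are $x_k\in S$ and nonzero $\lambda_k\in\RR$ with
$\lambda_k(1,x_k)\to(0,u)$. Since $\tilde p$ and $\tilde q$ are forms of the same
degree and $\tilde q(0,u)=1$, we get
$\tilde p(0,u)=\lim p(x_k)/q(x_k)\ge r^*$.
\end{proof}

\subsection{On the generality of closedness at infinity for sparse constraints}

By a {\itshape support} we mean a finite set $A\subseteq\NN^n$ with $0\in A$ and
$A\ne\{0\}$. A polynomial is {\itshape supported on $A$} if it is a linear
combination of the $x^\alpha$, $\alpha\in A$. Let $d(A)$ be the largest degree of
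these monomials, and let $I(A)\subseteq[n]$ index the variables occurring in them.

\begin{define}
The support $A$ is {\itshape pure} if $d(A)e_i\in A$ for every $i\in I(A)$.
\end{define}

For instance, all monomials up to a given positive degree in a given nonempty
subset of the variables form a pure support.

\begin{theorem}\label{thm::sparse}
\begin{enumerate}[\upshape (a)]
\item Let $A_1,\ldots,A_m$ be pure supports. Let $S$ be defined by polynomials
$f_j$ supported on $A_j$, each used as an equation or as an inequality. For all
coefficients outside a proper algebraic subset, $S$ is empty or closed at $\infty$.
\item Let $A$ be a support that is not pure. There is $i\in[n]$ such that the
system
\[
f(x)\ge0,\qquad \lambda_kx_k=\mu_k\quad(k\ne i),
\]
with $f$ supported on $A$, is feasible and not closed at $\infty$ for a nonempty
open set of data $(f,\lambda,\mu)$. The same holds with $f(x)=0$ in place of
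$f(x)\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We restrict to coefficient vectors $c$ with $\deg f_j=d(A_j)$ for all $j$.
For a nonempty $E\subseteq[n]$, split points of $\RR^n$ as $(x_E,x_{E^c})$ and put
$J_E=\{j\mid I(A_j)\cap E\ne\emptyset\}$. For $J\subseteq J_E$ consider
\[
\Psi_{E,J}(c,y)=\big(\hat f_j(y,0)\big)_{j\in J},\qquad y\in(\RR\setminus\{0\})^E.
\]
If $i\in I(A_j)\cap E$, then the derivative of $\hat f_j(y,0)$ with respect to
the coefficient of $x_i^{d(A_j)}$ in $f_j$ is nonzero. So $\Psi_{E,J}$ is a
submersion. By the parametric form of Sard's theorem, for almost every $c$, zero
is a regular value of all the maps $\Psi_{E,J}(c,\cdot)$. The exceptional set is
semialgebraic and has measure zero, so it lies in a proper algebraic subset. Fix
$c$ outside it, and suppose there is a point $x^\circ\in S$.

Let $0\ne u\in\widehat S$, $E=\{i\mid u_i\ne0\}$ and
$J=\{j\in J_E\mid\hat f_j(u)=0\}$. The equations
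\[
f_j^{hom}(\tau,y,\tau x^\circ_{E^c})=0\qquad(j\in J)
\]
hold at $(\tau,y)=(0,u_E)$, where their Jacobian with respect to $y$ has full row
rank. As in \cite[Lemma 2.10]{GWZ}, the implicit function theorem gives a
continuous solution $y(\tau)$ with $y(0)=u_E$. For small $\tau>0$ put
$x(\tau)=(y(\tau)/\tau,\,x^\circ_{E^c})$. If $j\in J$, then $f_j(x(\tau))=0$. If
$j\in J_E\setminus J$, then the $j$-th constraint is an inequality with
$\hat f_j(u)>0$, so $f_j(x(\tau))>0$. If $j\notin J_E$, then
$f_j(x(\tau))=f_j(x^\circ)$. Hence $x(\tau)\in S$, and
$u=\lim\tau x(\tau)\in S^\infty$.

(b) Take $i\in I(A)$ with $d(A)e_i\notin A$, and $\alpha\in A$ with $\alpha_i$
maximal. Let all $\lambda_k,\mu_k$ be close to $1$, and let $f$ have degree
$d(A)$ and be close to $1-x^\alpha$. On the line defined by the linear equations,
$f$ is a polynomial in $x_i$ of degree $\alpha_i$ close to $1-x_i^{\alpha_i}$. It
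has a root near $1$ and is negative for large $x_i$. So $S\ne\emptyset$ and
$e_i\notin S^\infty$. All leading forms vanish at $e_i$, so $e_i$ is spurious.
\end{proof}

The linear equations in (b) have pure supports. So no further support can be
admitted in (a).

\section{The Complexity of Closedness at Infinity}\label{sec::decide}

We work in the Turing model, with polynomial-time many-one reductions. The
classes $\ER$, $\AR$, $\AER$ and $\EAR$ consist of the problems reducible to the
truth of prenex sentences over $\RR$ with the indicated blocks of quantifiers
\cite{SS}. In formulas, powers are written out as products. We write $m=\infty$
when the number of constraints is unrestricted.

\begin{theorem}\label{thm::main}
\begin{enumerate}[\upshape (a)]
\item $\Closed(m,d)$ is in $\AER$ for all $m$ and all fixed $d$. The problems
$\Closed(\infty,2)$, $\Closed(2,3)$ and $\Closed(1,4)$ are $\AER$-complete.
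\item $\Closed(1,2)$ is in {\upshape P}, and $\Closed(1,3)$ is $\AR$-complete.
\item For fixed finite $m$, $\Closed(m,2)$ is in $\AR$. It is $\AR$-complete if
$m\ge5$.
\end{enumerate}
\end{theorem}

Hardness is inherited when $m$ or $d$ increases, so this gives the whole table in
Section \ref{sec::intro}. The three parts are proved in Sections
\ref{sub::second}, \ref{sub::cubic} and \ref{sub::few}.

\subsection{Three hard problems}

This subsection collects standard material in the form that we need. By the bounds
for block quantifier elimination \cite[Theorem 14.16]{BPR}, a subset of $\RR$
defined by a formula of length $\ell$ with at most two quantifier blocks has a
quantifier-free description by integer polynomials whose degrees and coefficient
bit sizes are at most $2^{\ell^{O(1)}}$. Cauchy's bound on roots then gives the
following.

\begin{lemma}\label{lem::gap}
From such a formula one can compute in polynomial time an integer
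$N=\ell^{O(1)}$ such that every nonzero boundary point $\gamma$ of the defined set
satisfies $|\gamma|>2^{-2^N}$.
\end{lemma}

\begin{lemma}[cf.\ \cite{SS}]\label{lem::AE}
It is $\AER$-hard to decide, for $F\in{\mathbb Z}[x,y]$ of degree at most $4$,
whether
\begin{equation}\label{eq::AE}
\forall x\in[-1,1]^k\ \ \exists y\in[-1,1]^l:\quad F(x,y)=0.
\end{equation}
\end{lemma}
\begin{proof}
By \cite[Corollary 1.3]{SS}, the problem is $\AER$-hard when $F=0$ is replaced by
a formula built from strict inequalities with $\wedge$ and $\vee$. Replacing
$\wedge,\vee$ by $\min,\max$, we write this formula as $\psi(x,y)>0$. The sentence
then says that $\gamma:=\min_x\max_y\psi>0$. By Lemma \ref{lem::gap}, this is
equivalent to $\gamma\ge\delta$, where $\delta=2^{-2^N}$.

Introduce a new existential variable for every subterm of $\psi$, and for each of
the numbers $2^{-2^\nu}$, $0\le\nu\le N$, which are obtained by repeated squaring.
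With a slack variable $s$, express $v=\max\{a,b\}$ by $(v-a)(v-b)=0$ and
$2v-a-b=s^2$. Treat $\min$ and the inequality $\psi\ge\delta$ in the same way.
All equations have degree at most $2$, and the new variables are bounded by an
integer of polynomial bit size. Rescale them to $[-1,1]$, and let $F$ be the sum
of the squares of the equations.
\end{proof}

\begin{lemma}\label{lem::E}
The following problems, with integer data, are $\ER$-hard.
\begin{enumerate}[\upshape (a)]
\item Given quadratic forms $Q_1,\ldots,Q_r$, decide whether there is $w$ with
$Q_j(w)<0$ for all $j$.
\item Given a quadratic form $Q$ and a symmetric matrix $A(w)$ of linear forms
such that $A(w^\circ)\succ0$ for some $w^\circ$, decide whether there is $w$ with
$A(w)\succ0$ and $Q(w)<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
It is $\ER$-hard to decide whether quadratic equations have a solution in the unit
ball \cite{Sch}. Homogenize them and add the equation $\|x\|^2+s^2=x_0^2$. It
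follows that it is $\ER$-hard to decide, for symmetric integer matrices $C_i$,
whether
\[
\gamma:=\min_{\|z\|=1}\max_i|z^TC_iz|
\]
is zero. By Lemma \ref{lem::gap} we can choose $\delta=2^{-2^N}$, with $N$
polynomially bounded, such that $\gamma=0$ or $\gamma>(1+\max_i\|C_i\|)\delta$.

(a) In the variables $w=(z,\rho,y_0,\ldots,y_N)$, take the system
\[
4y_0^2<\rho^2<\|z\|^2,\qquad 0<\rho y_{\nu}<y_{\nu-1}^2\quad(\nu\in[N]),\qquad
\pm z^TC_iz<\rho y_N.
\]
It is clearly solvable if $\gamma=0$. Conversely, a solution can be scaled so that
$\rho=1$. Then $\|z\|>1$ and $y_N<\delta$. So $\gamma<\delta$, and $\gamma=0$.

(b) Let $w=(X,y_0,\ldots,y_N)$, where $X$ is a symmetric matrix, and put
$y_{N+1}:=\tr X$. Let $A(w)$ be block diagonal with blocks
\[
X,\qquad y_1-2y_0,\qquad
\begin{pmatrix}y_{\nu+1}&y_\nu\\ y_\nu&y_0\end{pmatrix}\quad(\nu\in[N]).
\]
The $2\times2$ blocks are those of Khachiyan's example of a semidefinite program
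with large solutions. All blocks other than $X$ are positive definite when
$y_0,\ldots,y_{N+1}$ are positive and increase fast enough. So $w^\circ$ exists. Put
\[
Q(w)=(\tr X)^2-\|X\|^2+\sum_i\langle C_i,X\rangle^2-y_0^2.
\]
Suppose $\gamma=0$ is attained at the unit vector $z$. Take $y$ as above with
$y_{N+1}=1$, and take $X\succ0$ of trace $1$ close to $zz^T$. Then $A(w)\succ0$
and $Q(w)<0$.

Conversely, scale a solution so that $\tr X=1$. Then $y_0>0$, $y_1/y_0>2$ and
$y_{\nu+1}/y_0>(y_\nu/y_0)^2$, so $y_0<\delta$. As $\|X\|\le1$, we get
$1-\|X\|^2<\delta^2$ and $|\langle C_i,X\rangle|<\delta$. Let $z$ be a unit
eigenvector for the largest eigenvalue $\lambda$ of $X$. Since
$\lambda\ge\|X\|^2$,
\[
\|X-zz^T\|^2=\|X\|^2-2\lambda+1\le1-\|X\|^2<\delta^2 .
\]
Hence $|z^TC_iz|<(1+\|C_i\|)\delta$ for all $i$, and $\gamma=0$.
\end{proof}

\subsection{Completeness for the second level}\label{sub::second}

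For any system of equations and inequalities, closedness at $\infty$ is the
sentence
\begin{equation}\label{eq::member}
\forall u\in\widehat S\setminus\{0\}\ \ \forall\varepsilon>0\ \
\exists\tilde x\in\widetilde S:\quad x_0>0,\ \ \|\tilde x-(0,u)\|^2<\varepsilon.
\end{equation}
So the problem is in $\AER$. For hardness we develop the example of Section
\ref{sec::intro}. That limit cones of algebraic sets can be very general
semialgebraic cones is known from the work of Ferrarotti, Fortuna and Wilson on
tangent cones \cite{FFW}. Here we need a system of polynomial size whose leading
forms are also under control.

\begin{theorem}\label{thm::quadrics}
Deciding closedness at $\infty$ is $\AER$-hard for systems of equations of degree
exactly $2$ whose Jacobian has full row rank at every real solution, and which
satisfy $S^\infty=-S^\infty$.
\end{theorem}
\begin{proof}
We reduce from (\ref{eq::AE}). Let $\TT\subseteq\RR^2$ be the unit circle. For
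$b=(b_1,\ldots,b_k)\in(\RR^2)^k$ and $c=(c_1,\ldots,c_l)\in(\RR^2)^l$, let
$f(b,c)$ be the value of $F$ at the first coordinates of the $b_i$ and $c_j$. Then
(\ref{eq::AE}) holds if and only if
\[
\gamma:=\max_{b\in\TT^k}\ \min_{c\in\TT^l}\ f(b,c)^2
\]
is zero. The critical values of $f^2$ on $\TT^k\times\TT^l$ form a finite set,
defined by an existential formula of polynomial length. By Lemma \ref{lem::gap} we
can choose $\delta=2^{-2^N}$ smaller than all positive critical values, and
smaller than $\gamma$ if $\gamma>0$.

Write $\xi=(b,c)$. Choose a polynomial $\bar f(\xi,Y)$ of degree at most $2$ with
$\bar f(\xi,\xi\xi^T)=f(\xi)$. Our variables are $t,t'\in\RR$,
$a=(a_1,\ldots,a_k)\in(\RR^2)^k$ and
\[
z=(b,c,Y,v,y_0,\ldots,y_N,\eta,\sigma).
\]
Let $R$ be the number of scalar coordinates of $z$. The system is
\begin{align}
&t^2-t'^2=1,\quad \|a_i\|^2=t^2\ \ (i\in[k]),\quad a=tb,\quad
\|c_j\|^2=1\ \ (j\in[l]),\label{eq::s1}\\
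&Y=\xi\xi^T,\quad v=\bar f(\xi,Y),\quad 2y_0=1,\quad
y_\nu=y_{\nu-1}^2\ \ (\nu\in[N]),\label{eq::s2}\\
&v^2+\eta^2=y_N,\label{eq::s3}\\
&\|z\|^2=R.\label{eq::s4}
\end{align}
At a real solution $|t|\ge1$, so $b\in\TT^k$. Also $y_N=\delta$. All coordinates
of $z$ other than $\sigma$ lie in $[-1,1]$ by (\ref{eq::s1})--(\ref{eq::s3}).
Hence (\ref{eq::s4}) can always be solved for $\sigma$, and $\sigma\ne0$.

We first check the rank of the Jacobian. Match the equations in (\ref{eq::s1}) and
(\ref{eq::s2}), in the order written, with the variables $(t,t')$, $a_i$, $b$,
$c_j$, $Y$, $v$, $y_0,\ldots,y_N$. Their Jacobian is then block triangular, and each
diagonal block has full row rank. These equations define the manifold
$\{t^2-t'^2=1\}\times\TT^k\times\TT^l\times\RR^2$, where the last factor has
coordinates $\eta,\sigma$. On this manifold (\ref{eq::s3}) reads
$f^2+\eta^2=\delta$. Its differential is nonzero at every solution, because
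$\delta$ is not a critical value of $f^2$. Finally, only (\ref{eq::s4}) involves
$\sigma$, and its derivative in $\sigma$ is nonzero.

Next we compute the two cones. The leading form of (\ref{eq::s4}) forces $z=0$.
The leading forms of $a=tb$ and of the equations in $z$ alone vanish at $z=0$. So
\[
\widehat S=\{(t,t',tb,0)\mid t'^2=t^2,\ b\in\TT^k\}.
\]
Let $B=\{b\in\TT^k\mid\min_{c\in\TT^l}f(b,c)^2\le\delta\}$, a compact set. The
projection of $S$ that forgets $z$ is $\{(t,t',tb)\mid t^2-t'^2=1,\ b\in B\}$. By
(\ref{eq::proj}),
\[
S^\infty=\{0\}\cup\{(t,t',tb,0)\mid t'^2=t^2,\ b\in B\}.
\]
This cone is symmetric. It equals $\widehat S$ if and only if $B=\TT^k$, that is,
$\gamma\le\delta$. By the choice of $\delta$ this means $\gamma=0$.

To make all degrees exactly $2$, add (\ref{eq::s4}) to each linear equation. This
changes neither $S$, nor $\widehat S$, nor the rank of the Jacobian.
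\end{proof}

The next lemma compresses such a system to one or two constraints. Part (b) is a
homogeneous version of a known device which encodes a sum of squares of quadratic
forms by a cubic form on a sphere; see Nesterov \cite{Nes}.

\begin{lemma}\label{lem::compress}
Let $S$ be defined by equations $h_i=0$ of degree exactly $2$, and write
$h_i^{hom}=\tilde x^TC_i\tilde x$. Each of the following systems is closed at
$\infty$ if and only if $S$ is.
\begin{enumerate}[\upshape (a)]
\item The single inequality $-\sum_ih_i^2\ge0$, or the corresponding equation.
\item The two inequalities in the variables
$(x,\rho,X)\in\RR^n\times\RR\times\RR^{(n+1)\times(n+1)}$ obtained by setting
$x_0=1$ in
\[
\begin{aligned}
G_1&:=3\rho^2-\|\tilde x\|^2-\|X\|^2\ge0,\\
G_2&:=\tilde x^TX\tilde x-2\rho^3-\rho\sum_i\langle C_i,X\rangle^2\ge0.
\end{aligned}
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) the cone $\widetilde S$ is unchanged.

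In (b), $x_0$ divides neither form, so the homogenized feasible set is
$\widetilde T=\{G_1\ge0,\ G_2\ge0,\ x_0\ge0\}$. Its only point with $\rho=0$ is
the origin. Suppose $\rho>0$ and $G_1\ge0$, and put $r=\|X\|$. Then
\[
\tilde x^TX\tilde x\le\|\tilde x\|^2r\le(3\rho^2-r^2)r
=2\rho^3-(r-\rho)^2(r+2\rho)\le2\rho^3 .
\]
So $G_2\le0$. Equality holds exactly when $\|\tilde x\|^2=2\rho^2$,
$X=\tilde x\tilde x^T/(2\rho)$ and $\tilde x^TC_i\tilde x=0$ for all $i$. Hence
\[
\tilde x\longmapsto\Big(\tilde x,\ \frac{\|\tilde x\|}{\sqrt2},\
\frac{\tilde x\tilde x^T}{\sqrt2\,\|\tilde x\|}\Big)
\]
is a homeomorphism from $\widetilde S\setminus\{0\}$ onto
$\widetilde T\cap\{\rho>0\}$. It preserves $x_0$, so spurious points of $S$
correspond to spurious points of the new system with $\rho>0$.

Since $G_1$ is even and $G_2$ is odd, $\rho<0$ and $G_1\ge0$ imply $G_2\ge0$. Thus
$\widetilde T\cap\{\rho<0\}$ is the convex set $\{\rho<0,\ G_1\ge0,\ x_0\ge0\}$.
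It contains a point with $x_0>0$, so such points are dense in it. There are
therefore no spurious points with $\rho<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::main}{\upshape(a)}]
Membership is (\ref{eq::member}). Replacing each equation $h_i=0$ in Theorem
\ref{thm::quadrics} by $\pm h_i\ge0$ gives hardness of $\Closed(\infty,2)$. Lemma
\ref{lem::compress} gives hardness of $\Closed(1,4)$ and $\Closed(2,3)$.
\end{proof}

\subsection{One inequality of degree at most three}\label{sub::cubic}

Let $S=\{f\ge0\}$. A nonzero $u\in\widehat S$ is spurious if and only if
$f^{hom}<0$ at all points near $(0,u)$ with $x_0>0$. For a cubic we replace this
local condition by a finite certificate.

Write $f=f_3+f_2+f_1+f_0$, where $f_i$ is homogeneous of degree $i$ and
$f_3\ne0$. Put $H(w)=\nabla^2f_3(w)$. Suppose $\RR^n=M\oplus L$ and
$\nabla f_3\equiv0$ on $L$. By Euler's formula $f_3\equiv0$ on $L$. So for
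$v\in M$ and $w\in L$, Taylor's formula gives
\begin{equation}\label{eq::taylor}
f^{hom}(x_0,v+w)=x_0f_2(w)+B_w(x_0,v)+f^{hom}(x_0,v),
\end{equation}
where
\[
B_w(x_0,v):=\tfrac12v^TH(w)v+x_0\nabla f_2(w)^Tv+x_0^2f_1(w).
\]
Each $B_w$ is a quadratic form on $\RR\times M$, and it depends linearly on $w$.

\begin{lemma}\label{lem::cubic}
The cubic inequality $f\ge0$ fails to be closed at $\infty$ if and only if there
are a decomposition $\RR^n=M\oplus L$ and a point $0\ne u\in L$ such that
$\nabla f_3\equiv0$ on $L$, $H(u)$ is negative definite on $M$, and one of the
following holds:
\begin{enumerate}[\upshape (i)]
\item $f_2(u)<0$;
\item $f_2\equiv0$ on $L$, and $B_u$ is negative definite;
\item $f_2\equiv0$ on $L$, and there is $v_0\in M$ with $f(v_0)<0$ such that
$(1,v_0)$ is in the kernel of $B_w$ for every $w\in L$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first prove the ``if'' part. We have $u\in\widehat S$ because $f_3(u)=0$. Let
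$w\in L$ be close to $u$, and let $x_0>0$ and $v\in M$ be small. Below, $c>0$ is a
constant. In case (i), the right side of (\ref{eq::taylor}) is at most
\[
-c(x_0+\|v\|^2)+O(x_0\|v\|+x_0^2+\|v\|^3)<0 .
\]
In case (ii) it is at most $-c(x_0^2+\|v\|^2)+O((x_0+\|v\|)^3)<0$. In case (iii),
write $v=x_0v_0+v'$. Then $B_w(x_0,v)=B_w(0,v')$, so the right side is at most
\[
-c(x_0^3+\|v'\|^2)+O(x_0^2\|v'\|+x_0\|v'\|^2+\|v'\|^3).
\]
This is negative, since $x_0^2\|v'\|\le\sqrt{x_0}\,(x_0^3+\|v'\|^2)$. In each case
$u$ is spurious.

Conversely, let $u$ be spurious. By continuity $f_3\le0$ near $u$, while
$f_3(u)\ge0$. So $u$ is a local maximizer of $f_3$ with value $0$. Thus
$\nabla f_3(u)=0$ and $H(u)$ is negative semidefinite. Put $L=\ker H(u)$ and
$M=L^\perp$. Then $u\in L$, because $H(u)u=2\nabla f_3(u)$. For $w\in L$ and
$y\in\RR^n$,
\[
f_3(u+\tau w+\tau^2y)=\tau^3f_3(w)
+\tau^4\big(\nabla f_3(w)^Ty+\tfrac12y^TH(u)y\big)+O(\tau^5).
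\]
This is nonpositive for small $\tau$ of either sign. So $f_3(w)=0$ and the
coefficient of $\tau^4$ is nonpositive for all $y$, which forces
$\nabla f_3(w)=0$. (This step is the third-order optimality condition of Ahmadi
and Zhang \cite{AZ2}.) Hence (\ref{eq::taylor}) applies.

Set $v=0$ in (\ref{eq::taylor}), divide by $x_0$ and let $x_0\to0$. We get
$f_2(w)\le0$ for $w\in L$ near $u$. If $f_2\not\equiv0$ on $L$, a small
perturbation of $u$ within $L$ gives (i).

Suppose $f_2\equiv0$ on $L$, and let $w\in L$ be near $u$. Replace $(x_0,v)$ by
$\tau(x_0,v)$ in (\ref{eq::taylor}), divide by $\tau^2$ and let $\tau\to0^+$. We get
$B_w(x_0,v)\le0$ whenever $x_0>0$. As $B_w$ is even and continuous, it is negative
semidefinite. If $B_u$ is definite, (ii) holds. Otherwise its kernel contains a
vector $(1,v_0)$, since $B_u$ is definite on $\{0\}\times M$. The linear function
$w\mapsto B_w(1,v_0)$ has a local maximum at $u$, so it is identically zero. By
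semidefiniteness, $(1,v_0)$ lies in the kernel of $B_w$ for $w$ near $u$, and by
linearity for all $w\in L$. Now (\ref{eq::taylor}) gives
$f^{hom}(x_0,x_0v_0+u)=x_0^3f(v_0)$. So $f(v_0)<0$, and (iii) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::main}{\upshape(b)}]
A linear inequality is closed at $\infty$. Let $f=x^TCx+b^Tx+c$, with $C\ne0$
symmetric. If $C$ has a positive eigenvalue, then $\widehat S$ is the closure of
$\{u\mid u^TCu>0\}\subseteq S^\infty$, and $S$ is closed at $\infty$. Otherwise
$\widehat S=\ker C$, and there are three cases. If $\ker C=\{0\}$, then $S$ is
closed at $\infty$. If $b^Tu<0$ for some $u\in\ker C$, then $u$ is spurious. In
the remaining case $S$ is invariant under translation by $\ker C\ne\{0\}$, and is
closed at $\infty$ if and only if it is nonempty. Since $f$ is then concave, all
these conditions are decided by linear algebra. So $\Closed(1,2)$ is in P.

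For a cubic, the certificate in Lemma \ref{lem::cubic} is an existential sentence
of polynomial length. Indeed, take a disjunction over $\dim L$, and quantify over
$u$, $v_0$ and a basis adapted to $M\oplus L$. The identities on $L$ are
polynomially many equations between coefficients. A matrix is negative definite if
and only if it equals $-PP^T$ with $P$ invertible, and invertibility is expressed
by quantifying over the inverse. So $\Closed(1,3)$ is in $\AR$.

For hardness, take $A$ and $Q$ as in Lemma \ref{lem::E}(b), and put
\[
f(v,w)=Q(w)-v^TA(w)v,\qquad f^{hom}=x_0Q(w)-v^TA(w)v .
\]
If $A(w)\succ0$ and $Q(w)<0$, then $(0,w)$ is spurious. Conversely, let $(v,w)$ be
spurious. Then it is a local maximizer of the leading form, with value $0$. The
linear function $w'\mapsto v^TA(w')v$ has a local minimum at $w$, so it vanishes
identically. Taking $w'=w^\circ$ gives $v=0$. Local maximality now shows that
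$A(w')$ is positive semidefinite for all $w'$ near $w$. Taking
$w'=w-\varepsilon w^\circ$ gives $A(w)\succ0$. Finally
$x_0Q(w)=f^{hom}(x_0,0,w)<0$ for small $x_0>0$. So $f\ge0$ is closed at $\infty$
if and only if the answer in Lemma \ref{lem::E}(b) is negative.
\end{proof}

\subsection{A fixed number of quadratic inequalities}\label{sub::few}

For the upper bound we use two known results. Grigoriev and Pasechnik \cite{GP}
showed that one can decide whether $k$ polynomials of degree at most $2$ in $n$
variables have a common real zero, using $n^{O(k)}$ arithmetic operations and sign
tests starting from their coefficients. Also, $\ER$ is the class of problems
whose positive instances have real certificates that can be checked in polynomial
time by a Blum--Shub--Smale machine with constants $0$ and $1$; see
\cite[Section 1]{SS}.

For the lower bound we show that three quadratic inequalities can express a choice
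among arbitrarily many spheres. Let
\[
P_{-1}(s)=\tfrac12s(s-1),\qquad P_0(s)=1-s^2,\qquad P_1(s)=\tfrac12s(s+1)
\]
be the Lagrange polynomials for the nodes $-1,0,1$.

\begin{lemma}\label{lem::choice}
Let $z=(z_1,\ldots,z_r)$ be a tuple of vectors, and let $K$ be the set of
$(\mu,z)$ satisfying
\begin{equation}\label{eq::choice}
P_\kappa(\mu)-\sum_{j=1}^rP_\kappa(j+1)\|z_j\|^2\ge0\qquad(\kappa=-1,0,1).
\end{equation}
Then $K$ is compact. Its projection to the $z$-coordinates consists of $0$ and of
all $z$ in which one $z_j$ is a unit vector and the others are zero. The three
leading forms are all nonnegative only at $(\mu,z)=0$.
\end{lemma}
\begin{proof}
Interpolation gives $\sum_\kappa(\kappa-\mu)^2P_\kappa(s)=(s-\mu)^2$. Multiplying
(\ref{eq::choice}) by $(\kappa-\mu)^2$ and summing, we obtain
$\sum_j(j+1-\mu)^2\|z_j\|^2\le0$. So either $z=0$, or exactly one $z_j$ is nonzero
and $\mu=j+1$. In the first case (\ref{eq::choice}) says $\mu\in\{-1,0,1\}$. In
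the second case it says $P_\kappa(j+1)(1-\|z_j\|^2)\ge0$ for all $\kappa$. Since
$P_0(j+1)<0<P_1(j+1)$, this means $\|z_j\|=1$.

The three leading forms add up to $-\|z\|^2$. If they are all nonnegative, then
$z=0$, and the one with $\kappa=0$ gives $\mu=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::main}{\upshape(c)}]
By (\ref{eq::member}), $S$ is not closed at $\infty$ if and only if there are
$0\ne u\in\widehat S$ and $\varepsilon>0$ for which the equations
\[
g_j^{hom}(\tilde x)=s_j^2\ \ \text{for all}\ j,\qquad x_0=s^2,\qquad x_0y=1,\qquad
\|\tilde x-(0,u)\|^2+s'^2=\varepsilon
\]
have no real solution. These are at most $m+3$ quadratic equations. For fixed $m$,
the real certificate $(u,\varepsilon)$ can therefore be checked in polynomial time
by \cite{GP}. So $\Closed(m,2)$ is in $\AR$.

For hardness, take $Q_1,\ldots,Q_r$ as in Lemma \ref{lem::E}(a). Choose an integer
$R>0$ of polynomial bit size such that every form $R\|w\|^2+2Q_j(w)$ has a strictly
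diagonally dominant matrix with positive diagonal. Each of these forms is a
combination of squares $w_\alpha^2$ and $(w_\alpha\pm w_\beta)^2$ with nonnegative
integer weights. The binary expansion writes each weight as a sum of polynomially
many squares of integers. So we can compute nonzero integer matrices $M_j$ with
\[
\|M_jw\|^2=R\|w\|^2+2Q_j(w).
\]
Let $z_j$ have one coordinate for each row of $M_j$. In the variables
$(w,t,\mu,z)$, let $S$ be defined by (\ref{eq::choice}) and
\[
\sum_{j=1}^rz_j^TM_jw-t\ge0,\qquad R\|w\|^2-t^2\ge0 .
\]
These are five quadratic inequalities. By Lemma \ref{lem::choice},
\[
\widehat S=\{(w,t,0,0)\mid t^2\le R\|w\|^2\}.
\]
The maximum of $\sum_jz_j^TM_jw$ over $K$ is $\max_j\|M_jw\|$. So the projection of
$S$ to the coordinates $(w,t)$ is a closed cone, and (\ref{eq::proj}) gives
\[
S^\infty=\{(w,t,0,0)\mid t^2\le R\|w\|^2,\ t\le\max\nolimits_j\|M_jw\|\}.
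\]
The two cones are equal if and only if $\max_j\|M_jw\|^2\ge R\|w\|^2$ for all $w$.
This says that no $w$ satisfies $Q_j(w)<0$ for all $j$.
\end{proof}

\section{Revisiting the Homogenization of Rational Functions}\label{sec::revisit}

Closedness at $\infty$ is only sufficient for $r^*=s^*$. One might hope that the
exact condition of Proposition \ref{prop::exact} is easier to test. It is not.

\begin{theorem}\label{thm::rf}
Given constraints of bounded degree with rational coefficients, it is
$\AER$-complete to decide whether $r^*=s^*$ for all $p,q$ with $q>0$ on $S$ and
$D\ge1$. Hardness holds for quadratic equations whose Jacobian has full row rank
at every real solution, and for one quartic equation or inequality.
\end{theorem}
\begin{proof}
We use condition (c) of Proposition \ref{prop::exact}. It is the sentence
(\ref{eq::member}) with $\tilde x$ allowed to be near $(0,u)$ or $(0,-u)$, so the
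problem is in $\AER$. The systems in Theorem \ref{thm::quadrics} have
$S^\infty=-S^\infty$, so for them (c) is closedness at $\infty$. Lemma
\ref{lem::compress}(a) changes neither $S^\infty$ nor $\widehat S$.
\end{proof}

The genericity proof in \cite{GWZ} rests on the following sufficient test: at every
nonzero $u\in\widehat S$, the leading forms that vanish at $u$ have linearly
independent gradients. This is a universal sentence of polynomial length. The next
corollary limits all refinements of such a test.

\begin{cor}
Unless $\AER=\EAR$, no polynomial-time algorithm converts each system of quadratic
equations into an existential, a universal, or an $\exists\forall$ sentence that
is true exactly when the system is closed at $\infty$. The same holds for the
property in Theorem \ref{thm::rf}.
\end{cor}
\begin{proof}
Such an algorithm would give $\AER\subseteq\EAR$, by Theorem \ref{thm::quadrics} or
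Theorem \ref{thm::rf}. Taking complements gives equality.
\end{proof}

For one cubic inequality, Lemma \ref{lem::cubic} is an exact test of this kind. We
end by showing that all of its cases occur, and that every homogeneous part of the
constraint can matter.

\begin{example}
Consider $f\ge0$ in $\RR^2$ for the four cubics
\[
-x_1^2x_2-x_2^2,\qquad -x_1^2x_2-x_2,\qquad -x_1^2x_2-1,\qquad -x_1^2x_2+1 .
\]
They have the same leading form, whose discriminant is zero, and
$\widehat S=\{x_2\le0\}\cup\{x_1=0\}$. Take $M=\RR e_1$, $L=\RR e_2$ and $u=e_2$.
The first cubic satisfies (i) of Lemma \ref{lem::cubic}. The second satisfies (ii),
with $B_u=-x_0^2-x_1^2$. The third satisfies (iii), with $B_u=-x_1^2$ and $v_0=0$.
So these three are not closed at $\infty$. For the fourth, $S$ contains
$\widehat S$, so it is closed at $\infty$. \hfill$\square$
\end{example}

\end{document}
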